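# GMRES and GCR on Singular Systems without Range Symmetry: Convergence for Almost All Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the least squares problem $\min_x\|b-Ax\|_2$ with a real singular square matrix $A$, in exact arithmetic. Brown and Walker showed that GMRES determines a least squares solution for all $b$ and all initial vectors $x_0$ if and only if $\mathcal N(A)=\mathcal N(A^T)$. Hayami and Sugihara expressed this as $A_{12}=0$, where $A_{11},A_{12}$ are the blocks of $A$ in coordinates along $\mathcal R(A)$ and $\mathcal R(A)^\perp$. When $A_{12}\ne0$, these theorems say only that an unfavourable pair $(b,x_0)$ exists.

For every $A$, of any index, and every $b$, we decide whether GMRES succeeds for all, for almost all, or for almost no $x_0$. No other case occurs. For fixed $x_0$, it succeeds for almost all $b$ if $\mathcal R(A_{12})\subset\mathcal R(\psi_2(A_{11}))$, where $\psi_2$ is the second invariant factor of $A_{11}$, and for almost no $b$ otherwise. We obtain corresponding criteria for block GMRES and for GCR without restarts.

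Restarted methods behave differently. Let $r_*$ be the least squares residual and $d=\dim\langle Ar_*,A^2r_*,\dots\rangle$. If $k\le d$ and $k<\operatorname{rank}A$, then for almost all $x_0$ no sequence of GMRES cycles of lengths at most $k$ converges to a least squares solution. The bound $d$ cannot be raised in general.

Finally, we apply the results to inconsistent convection–diffusion problems with Neumann boundary conditions.

**Key words:** GMRES method – GCR method – singular systems – least squares problems – invariant factors – restarting

**Mathematics Subject Classification:** 15A21, 65F10, 65F20

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbf R^n}\|b-Ax\|_2, \tag{1.1}$$

where $A\in\mathbf R^{n\times n}$ is singular and $b$ need not lie in its range. Discretized Neumann problems and Markov chains lead to such matrices.

For the Generalized Minimal Residual (GMRES) method [12], the basic result is due to Brown and Walker [1]. The method solves (1.1) for all $b$ and $x_0$ exactly when $A$ is range-symmetric, that is, $\mathcal N(A)=\mathcal N(A^T)$. Hayami and Sugihara [7] derived this by splitting the algorithm along $\mathcal R(A)$ and $\mathcal R(A)^\perp$, and the sufficiency part of their proof was completed in [6]. They also treated consistent systems, restarted GMRES and the Generalized Conjugate Residual (GCR) method [4]. For Orthomin($k$), see [16].

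Further studies of singular systems include [13], [10] on conditioning, and [3] on the pseudoinverse solution. For consistent systems, Ipsen and Meyer [8] determined when a Krylov subspace contains a solution. For inconsistent systems that are not range-symmetric, a least squares solution is known to be obtained if the image of the Krylov subspace fills $\mathcal R(A)$; see [11], and [10, Section 2] for a range restricted version. Beyond this case, one usually changes the method, by enlarging the search space [11] or by preconditioning with $A^T$ [14].

The necessity proofs in [1, 7] construct special data on which the method fails. They leave open whether failure is the exception or the rule. In this paper we answer this question for every singular matrix.

1. For each $b$, we give necessary and sufficient conditions for GMRES to succeed for all $x_0$, and for almost all $x_0$. If the second condition is violated, GMRES fails for almost all $x_0$ (Theorem 2.8). Both convergence criteria for GMRES in [7] are special cases.
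2. We characterize the matrices for which GMRES, or block GMRES of any given block size, succeeds for almost all right-hand sides (Theorem 2.9).
3. We show that restarted GMRES fails for almost all $x_0$ if its cycle lengths are at most the number $d$ defined in the abstract and less than $\operatorname{rank}A$ (Theorem 2.11). For longer cycles we give a condition for local linear convergence, which is also necessary when $A_{11}$ is diagonalizable (Theorem 2.13).
4. For GCR without restarts and almost all $b$, the only further requirement is that $A$ is not skew-symmetric (Theorem 3.3).

The coordinates we use are those of [7]. The study of breakdown up to sets of measure zero goes back at least to Joubert's work on nonsingular systems [9]. Restarted GMRES was viewed as a nonlinear iteration on residuals by Embree [5].

Section 2 deals with GMRES and its block and restarted versions, and Section 3 with GCR. Section 4 contains examples.

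All arithmetic is exact. "Almost all" means all outside a set of Lebesgue measure zero (a null set), and "almost no" means only those in a null set. Our notation is as follows.

- $\mathcal R(X)$, $\mathcal N(X)$: range and null space of $X$.
- $\langle v_1,v_2,\dots\rangle$: linear span.
- $(u,v)$, $\|v\|$: Euclidean inner product and norm.
- $M(X):=(X+X^T)/2$.
- $\mathcal K_j(T,Z):=\mathcal R([Z,TZ,\dots,T^{j-1}Z])$ and $\mathcal K(T,Z):=\bigcup_j\mathcal K_j(T,Z)$, for a vector or matrix $Z$.

## 2 Convergence analysis of GMRES on singular systems

### 2.1 GMRES

Let $r_0=b-Ax_0$. At step $j$, GMRES minimizes $\|b-Ax\|$ over $x_0+\mathcal K_j(A,r_0)$. The minimizing residual $r_j$ is always unique. We say that GMRES *succeeds* if one of its iterates solves (1.1), and *fails* otherwise. The known criteria are the following.

**Theorem 2.1** ([1], [7, Theorem 2.6]) *GMRES succeeds for all $b$ and $x_0$ if and only if $\mathcal N(A)=\mathcal N(A^T)$.*

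**Theorem 2.2** ([7, Theorem 2.8]; sufficiency in [1]) *GMRES succeeds for all $b\in\mathcal R(A)$ and all $x_0$ if and only if $\mathcal R(A)\cap\mathcal N(A)=\{0\}$.*

### 2.2 A geometrical framework

Let $\rho=\operatorname{rank}A$, where $0<\rho<n$. Take an orthogonal matrix $Q=[Q_1,Q_2]$ with $\mathcal R(Q_1)=\mathcal R(A)$. Then

$$Q^TAQ=\begin{bmatrix}A_{11}&A_{12}\\0&0\end{bmatrix},\qquad \operatorname{rank}[A_{11},A_{12}]=\rho. \tag{2.1}$$

By [7, Section 2.2], the condition of Theorem 2.1 means $A_{12}=0$, and that of Theorem 2.2 means that $A_{11}$ is nonsingular.

We write $B:=A_{11}$, and abbreviate $\mathcal K_j(B,Z)$ and $\mathcal K(B,Z)$ to $\mathcal K_j(Z)$ and $\mathcal K(Z)$. The least squares residual is $r_*=Q_2Q_2^Tb$. Define

$$c:=A_{12}Q_2^Tb,\qquad S:=\mathcal K(c),\qquad d:=\dim S. \tag{2.2}$$

Since $Ar_*=Q_1c$ and $AQ_1=Q_1B$, we have $Q_1S=\langle Ar_*,A^2r_*,\dots\rangle$. In particular, $S=\{0\}$ for consistent systems and for range-symmetric matrices.

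We will compare $S$ with subspaces that depend only on $B$. First, let

$$G_0:=\mathcal N(B^\rho),\qquad G_1:=\mathcal R(B^\rho).$$

Then $\mathbf R^\rho=G_0\oplus G_1$, and $B$ is nilpotent on $G_0$ and nonsingular on $G_1$. The associated projectors $E_0,E_1$ are polynomials in $B$.

Next, let $\psi_1,\psi_2,\dots$ be the invariant factors of $B$, ordered so that $\psi_{i+1}$ divides $\psi_i$ and continued by $\psi_i=1$. Thus $\psi_1$ is the minimal polynomial, and the multiplicity of $\lambda$ in $\psi_i$ is the size of the $i$th largest Jordan block for $\lambda$. Put

$$W_s:=\mathcal R(\psi_{s+1}(B))\qquad(s\ge1).$$

If $B$ is nonderogatory, then $W_1=\mathbf R^\rho$. If $B$ is diagonalizable, then $W_s$ is the invariant subspace belonging to the eigenvalues of multiplicity at most $s$.

### 2.3 Decomposition of GMRES

Write $r_0=Q_1y+r_*$. The map $x_0\mapsto y$ is affine and onto $\mathbf R^\rho$, so a property of almost all $y$ is a property of almost all $x_0$. From $Ar_0=Q_1(By+c)$ we get

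$$A\mathcal K_j(A,r_0)=Q_1\mathcal K_j(By+c).$$

Let $\Pi_j(y)$ be the orthogonal projector onto $\mathcal K_j(By+c)$. Then

$$r_j=Q_1F_j(y)+r_*,\qquad F_j(y):=y-\Pi_j(y)y. \tag{2.3}$$

**Lemma 2.3** *GMRES succeeds if and only if $y\in\mathcal K(By+c)$. In that case it needs at most $\rho$ steps and does not break down earlier.*

*Proof.* By (2.3), step $j$ gives a least squares solution exactly when $y\in\mathcal K_j(By+c)$. Let $y\neq0$, and let $\ell$ be the first such $j$. The Krylov subspace grows at step $\ell$, so $\dim\mathcal K_\ell(By+c)=\ell\le\rho$. Hence $\mathcal K_\ell(A,r_0)$ has dimension $\ell$ and $A$ is injective on it. The first $\ell$ iterates are therefore uniquely defined. $\square$

Block GMRES treats $s$ right-hand sides together. It minimizes each residual over the sum of the $s$ Krylov subspaces, discarding dependent basis vectors. Collect the vectors $y$ and $c$ of the individual problems in $Y,C\in\mathbf R^{\rho\times s}$. By the same computation, all $s$ problems are solved if and only if

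$$\mathcal R(Y)\subset\mathcal K(BY+C). \tag{2.4}$$

We analyse (2.4) for general $s$. The case $s=1$ is GMRES.

**Lemma 2.4** *Let $Z=BY+C$. Then (2.4) holds if and only if*

$$\mathcal R(E_0Y)\subset\mathcal K(C)\quad\text{and}\quad\mathcal R(E_1C)\subset\mathcal K(E_1Z). \tag{2.5}$$

*Proof.* Every invariant subspace of $B$ is the sum of its parts in $G_0$ and $G_1$. So it suffices to consider nonsingular $B$ and nilpotent $B$.

If $B$ is nonsingular, then $\mathcal K(Z)$ is invariant under $B$ and $B^{-1}$. As $BY=Z-C$, it contains $\mathcal R(Y)$ exactly when it contains $\mathcal R(C)$.

Let $B$ be nilpotent. If $\mathcal R(Y)\subset\mathcal K(Z)$, then
$$\mathcal K(Y)\subset\mathcal K(Z)\subset\mathcal K(C)+B\mathcal K(Y).$$
Substituting this inclusion into itself $\rho$ times gives $\mathcal K(Y)\subset\mathcal K(C)$. Conversely, if $\mathcal R(Y)\subset\mathcal K(C)$, then $\mathcal K(C)\subset\mathcal K(Z)+B\mathcal K(C)$. The same substitution gives $\mathcal K(C)\subset\mathcal K(Z)$, and (2.4) follows. $\square$

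### 2.4 Convergence theorem for a given $b$

**Lemma 2.5** *Let $X(u)$ and $X'(u)$ be matrices whose entries are polynomials in $u\in\mathbf R^N$. The inclusion $\mathcal R(X'(u))\subset\mathcal R(X(u))$ holds either for almost all $u$ or for almost no $u$. In the first case it holds at every $u$ where $X(u)$ has its maximal rank.*

*Proof.* A polynomial matrix attains its maximal rank outside the zero set of a nonzero minor, which is a null set. The two cases correspond to the maximal ranks of $X$ and $[X,X']$ being equal or different. If they are equal and $X(u)$ has that rank, then so has $[X(u),X'(u)]$. $\square$

The next lemma identifies the vectors that lie in almost every Krylov subspace. It is an elementary consequence of the rational canonical form. The two largest Jordan blocks play a related role in the reflexivity theorem of Deddens and Fillmore [2].

**Lemma 2.6** *Let $T$ be a linear operator on a finite dimensional real space $V$, with invariant factors $\chi_1,\chi_2,\dots$, and let $v\in V$. If $v\in\mathcal R(\chi_{s+1}(T))$, then $v\in\mathcal K(T,Z)$ for almost all $Z\in V^s$. Otherwise this holds for almost no $Z$.*

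*Proof.* Write $V=\bigoplus_iU_i$, where $U_i=\mathcal K(T,g_i)$ and $g_i$ has minimal polynomial $\chi_i$. Put $U=U_1\oplus\dots\oplus U_s$ and $Z_*=[g_1,\dots,g_s]$, so that $\mathcal K(T,Z_*)=U$.

We first show that $\dim\mathcal K(T,Z)\le\dim U$ for every $Z$. Let $K$ be the complexification of $\mathcal K(T,Z)$, and let $\lambda$ be an eigenvalue. The quotient $K/(T-\lambda)K$ is spanned by $s$ vectors, so $T|_K$ has at most $s$ Jordan blocks for $\lambda$. The number of these of size at least $l$ is
$$\dim\bigl(\mathcal N(T-\lambda)\cap(T-\lambda)^{l-1}K\bigr),$$
which does not exceed the corresponding number for $T$. Their total size is thus at most that of the $s$ largest blocks of $T$ for $\lambda$. Summing over $\lambda$ proves the bound.

Let $W$ be the subspace of vectors that lie in $\mathcal K(T,Z)$ for almost all $Z$. By Lemma 2.5, it remains to prove $W=\mathcal R(\chi_{s+1}(T))$. The same lemma, applied at $Z_*$, gives $W\subset U$.

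If $X$ is nonsingular and commutes with $T$, then $X\mathcal K(T,Z)=\mathcal K(T,XZ)$, so $XW\subset W$. By adding a multiple of the identity, we see that $XW\subset W$ for every $X$ commuting with $T$.

Take $v=\sum_{i\le s}f_i(T)g_i\in W$, with polynomials $f_i$. For $i\le s$, let $X_i$ send $f(T)g_i$ to $f(T)g_{s+1}$ and vanish on the other summands. This map is well defined because $\chi_{s+1}$ divides $\chi_i$, and it commutes with $T$. Hence
$$f_i(T)g_{s+1}=X_iv\in U\cap U_{s+1}=\{0\}.$$
So $\chi_{s+1}$ divides every $f_i$, and $v\in\mathcal R(\chi_{s+1}(T))$.

For the reverse inclusion, let $P$ be the projector onto $U$ along the remaining summands. It commutes with $T$, and $\chi_{s+1}(T)P=\chi_{s+1}(T)$. The subspace $\mathcal K(T,PZ)$ of $U$ equals $U$ for $Z=Z_*$, hence for almost all $Z$. For such $Z$,
$$\mathcal R(\chi_{s+1}(T))=\chi_{s+1}(T)\mathcal K(T,PZ)=\chi_{s+1}(T)\mathcal K(T,Z)\subset\mathcal K(T,Z).\qquad\square$$

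**Lemma 2.7** *Fix $C\in\mathbf R^{\rho\times s}$. Condition (2.4) holds for all $Y$ if and only if $\mathcal K(C)=G_0$. It holds for almost all $Y$ if $G_0\subset\mathcal K(C)\subset W_s$, and for almost no $Y$ otherwise.*

*Proof.* The first condition in (2.5) holds for all $Y$ if $G_0\subset\mathcal K(C)$. Otherwise it holds only on a proper subspace. We may therefore assume $G_0\subset\mathcal K(C)$.

The map $Y\mapsto E_1Z$ is affine and onto $G_1^s$, and in particular takes the value $0$. So the second condition in (2.5) holds for all $Y$ exactly when $E_1C=0$, that is, when $\mathcal K(C)=G_0$.

Since $G_0=\mathcal K(E_0C)$, the matrix $B$ has at most $s$ Jordan blocks for $0$, and $\psi_{s+1}(0)\ne0$. Hence $\psi_{s+1}$ is also the $(s+1)$th invariant factor of $B|_{G_1}$, and
$$W_s=G_0\oplus\psi_{s+1}(B)G_1.$$
By Lemma 2.6, the second condition in (2.5) holds for almost all $Y$ if $\mathcal R(E_1C)\subset\psi_{s+1}(B)G_1$, and for almost no $Y$ otherwise. This inclusion is equivalent to $\mathcal K(C)\subset W_s$. $\square$

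Taking $s=1$ and using Lemma 2.3, we obtain the main theorem.

**Theorem 2.8** *Let $b\in\mathbf R^n$ be arbitrary, and let $S$ be given by (2.2).*

1. *GMRES succeeds for all $x_0$ if and only if $S=G_0$.*
2. *If $G_0\subset S\subset W_1$, then GMRES succeeds for almost all $x_0$.*
3. *In every other case, GMRES fails for almost all $x_0$.*

**Remark 1** For consistent $b$ we have $S=\{0\}$, so part 1 gives Theorem 2.2. Requiring $S=G_0$ for all $b$ forces $G_0=\{0\}$ and $A_{12}=0$. Conversely, $A_{12}=0$ gives $S=G_0=\{0\}$ by (2.1). This is Theorem 2.1.

**Remark 2** For any $C$,

$$G_0\subset\mathcal K(C)\iff\operatorname{rank}[B,C]=\rho. \tag{2.6}$$

Indeed, the rank condition says $\mathbf R^\rho=\mathcal R(C)+B\mathbf R^\rho$. Repeated substitution gives $\mathbf R^\rho=\mathcal K(C)+G_1$, and applying $E_0$ gives $G_0\subset\mathcal K(C)$. The converse follows from $\mathcal K(C)+G_1\subset\mathcal R(C)+\mathcal R(B)$. Thus the condition in part 2 can be checked by two rank tests: $\operatorname{rank}[B,c]=\rho$ and $c\in\mathcal R(\psi_2(B))$.

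### 2.5 Convergence theorem for almost all $b$

**Theorem 2.9** *Fix $x_0$. If*

$$\mathcal R(A_{12})\subset\mathcal R(\psi_2(A_{11})), \tag{2.7}$$

*then GMRES succeeds for almost all $b$. Otherwise it fails for almost all $b$.*

*More generally, fix $s$ initial vectors. Block GMRES solves all $s$ problems for almost all $s$-tuples of right-hand sides if $\mathcal R(A_{12})\subset W_s$, and for almost no $s$-tuples otherwise.*

*Proof.* Let $D\in\mathbf R^{(n-\rho)\times s}$ collect the vectors $Q_2^Tb$, so that $C=A_{12}D$. The right-hand sides and the pair $(Y,D)$ are related by an affine bijection. By Lemma 2.5, (2.4) holds for almost all or almost no $(Y,D)$. By Lemma 2.7 and Fubini's theorem, the first case occurs exactly when

$$G_0\subset\mathcal K(A_{12}D)\subset W_s\quad\text{for almost all }D. \tag{2.8}$$

Clearly (2.8) implies $\mathcal R(A_{12})\subset W_s$.

Conversely, assume $\mathcal R(A_{12})\subset W_s$. The right inclusion in (2.8) holds because $W_s$ is invariant. By (2.1), $\mathcal R(B)+W_s=\mathbf R^\rho$. If $\psi_{s+1}(0)=0$, then $B$ would be singular and $W_s\subset\mathcal R(B)$, a contradiction. So $B$ has at most $s$ Jordan blocks for $0$, and $\mathcal R(B)$ has codimension at most $s$. Using (2.1) again, $\operatorname{rank}[B,A_{12}D]=\rho$ for some $D$, hence for almost all $D$. Now (2.6) gives the left inclusion. $\square$

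**Remark 1** Since $W_s=\mathbf R^\rho$ for $s\ge\rho$, the theorem determines, for every singular matrix, the smallest block size that succeeds for almost all data.

**Remark 2** Let $A$ be nonderogatory. Then so is $B$, and $A_{12}$ is a single column. By (2.1), (2.6) and Theorem 2.8, GMRES succeeds for every inconsistent $b$ and almost all $x_0$, whatever the index of $A$.

### 2.6 GMRES($k$)

We allow the cycle lengths $k_0,k_1,\dots$ to vary. The method GMRES($k$) is the case $k_i\equiv k$. By (2.3), the range components of the residuals at the restarts satisfy

$$y_{i+1}=F_{k_i}(y_i),\qquad\|y_{i+1}\|\le\|y_i\|.$$

As in [7], *convergence to a least squares solution* means $y_i\to0$. All iterates stay in $x_0+\mathcal K(A,r_0)$, so convergence is impossible when GMRES itself fails.

Let $1\le k\le d$. Near $y=0$, the space $\mathcal K_k(By+c)$ is then close to the fixed space $\mathcal K_k(c)$, so successive cycles search in nearly the same directions. We now make this precise.

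For $j\le k$, let $\Gamma_j(y)$ be the Gram determinant of the vectors $B^l(By+c)$, $0\le l<j$. It is a polynomial with $\Gamma_j(0)\ne0$. Where $\Gamma_j\ne0$, the projector $\Pi_j$ is a rational function with denominator $\Gamma_j$. Choose $\varepsilon_0,L>0$ such that all $\Pi_j$, $j\le k$, are $L$-Lipschitz in the spectral norm on $\|y\|\le\varepsilon_0$. Put

$$\gamma_0=0,\qquad \gamma_j=6\gamma_{j-1}+2,\qquad \varepsilon=\min\Bigl\{\varepsilon_0,\frac1{2L\gamma_k}\Bigr\},\qquad \eta_j(y)=\|\Pi_j(y)y\|.$$

Thus $\eta_j(y)$ is the distance moved in a cycle of length $j$, and $\eta_{j-1}\le\eta_j$. On the ball $\|y\|\le\varepsilon$, the function $\eta_j$ is 2-Lipschitz because $L\varepsilon\le1$. Since $\Pi_j(y)F_j(y)=0$, we also have there

$$\eta_j(F_j(y))=\bigl\|\bigl(\Pi_j(F_j(y))-\Pi_j(y)\bigr)F_j(y)\bigr\|\le L\,\eta_j(y)\,\|F_j(y)\|. \tag{2.9}$$

**Lemma 2.10** *Let $1\le j\le k\le d$ and $\|y_0\|\le\varepsilon$. Every finite or infinite sequence of cycles of lengths at most $j$ satisfies*

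$$\sum_i\|y_{i+1}-y_i\|\le\gamma_j\,\eta_j(y_0).$$

*Proof.* We use induction on $j$, starting from the empty sequence for $j=0$. Cut the sequence after each cycle of length $j$, and consider a piece starting at $u$.

By the induction hypothesis, its shorter cycles move a total distance of at most $\gamma_{j-1}\eta_j(u)$. If they are followed by a cycle of length $j$, that cycle starts at a point $u'$ with
$$\eta_j(u')\le(1+2\gamma_{j-1})\eta_j(u),$$
and moves the distance $\eta_j(u')$. By (2.9), it ends at a point $u''$ with
$$\eta_j(u'')\le L\varepsilon(1+2\gamma_{j-1})\eta_j(u)\le\tfrac12\eta_j(u).$$

So the piece contributes at most $(1+3\gamma_{j-1})\eta_j(u)$, and $\eta_j$ is at least halved from one piece to the next. Summing the geometric series gives the bound. $\square$

**Theorem 2.11** *Let $b$ be given, and let $1\le k\le d$ and $k<\rho$. Consider restarted GMRES with cycle lengths at most $k$.*

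1. *If the method converges to a least squares solution, it reaches one after finitely many cycles.*
2. *There is a null set of initial vectors $x_0$ outside which no choice of cycle lengths gives convergence to a least squares solution.*
3. *If $\|y_0\|\le\varepsilon$, the component of the residual in $\mathcal R(A)$ orthogonal to $Q_1\mathcal K_k(c)$ changes only to second order:*
$$\|(I-\Pi_k(0))(y_i-y_0)\|\le L\gamma_k\|y_0\|^2\qquad\text{for all }i.$$

*Proof.* (1) Suppose $y_i\to0$, and let $j$ be the largest length that is used infinitely often. Choose $i$ such that $\|y_i\|\le\varepsilon$, $k_i=j$, and all later lengths are at most $j$. Lemma 2.10 and (2.9) give

$$\|y_{i+1}\|\le\sum_{l>i}\|y_{l+1}-y_l\|\le\gamma_j\eta_j(y_{i+1})\le\gamma_kL\varepsilon\|y_{i+1}\|\le\tfrac12\|y_{i+1}\|.$$

Hence $y_{i+1}=0$.

(2) There are countably many finite sequences of lengths. By part 1, it suffices to show that each composition $\Phi$ of finitely many maps $F_j$, $j\le k$, vanishes only on a null set. Note that $\Phi(0)=0$.

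We claim that there are a polynomial $g$ with $g(0)\ne0$ and a polynomial map $h$ such that $\Phi=h/g$ wherever $g\neq0$. This is true for the identity. Suppose it is true for $\Phi$, and write $F_j=H_j/\Gamma_j$ where $\Gamma_j\ne0$, with a polynomial map $H_j$. For a large integer $e$, both
$$g_1=g^e\,\Gamma_j(h/g)\quad\text{and}\quad h_1=g^eH_j(h/g)$$
are polynomial, and $g_1(0)=g(0)^e\Gamma_j(0)\ne0$. Then $F_j\circ\Phi=gh_1/(gg_1)$ wherever $gg_1\ne0$, which proves the claim.

The derivative of $F_j$ at $0$ is $I-\Pi_j(0)$. It fixes every vector orthogonal to $\mathcal K_k(c)$, and nonzero such vectors exist because $k<\rho$. Hence $\Phi'(0)\ne0$, and $h$ is not identically zero. The zeros of $\Phi$ lie in the null set $\{g=0\}\cup\{h=0\}$.

(3) The step $\delta_l=y_{l+1}-y_l$ lies in the range of $\Pi_k(y_l)$. Therefore
$$\|(I-\Pi_k(0))\delta_l\|=\|(\Pi_k(y_l)-\Pi_k(0))\delta_l\|\le L\|y_0\|\,\|\delta_l\|.$$
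Summing over $l$ and applying Lemma 2.10 completes the proof. $\square$

Part 2 covers every adaptive rule for choosing lengths bounded by $k$. The failure occurs arbitrarily close to the solution set, and even if $A_{11}$ is symmetric positive definite.

For almost all pairs $(B,c)$ we have $d=\rho$. Then $S=W_1=\mathbf R^\rho$, and Lemma 2.3 together with Theorems 2.8 and 2.11 settles every restart length.

**Corollary 2.12** *If $d=\rho$, then GMRES($k$) converges to a least squares solution for almost all $x_0$ when $k\ge\rho$, and for almost no $x_0$ when $k<\rho$.*

For longer cycles, let $\varphi$ be the monic polynomial of least degree with $\varphi(B)c=0$. Its degree is $d$. Consider the equations

$$u\perp S,\qquad(u,B^j\varphi(B)u)=0\quad(1\le j\le k-d). \tag{2.10}$$

**Theorem 2.13** *Let $k\ge\max\{d,1\}$. If (2.10) has only the solution $u=0$, then there are $\delta>0$ and $\theta<1$ such that $\|F_k(y)\|\le\theta\|y\|$ for $\|y\|\le\delta$. In particular, GMRES($k$) converges linearly whenever $\|y_0\|\le\delta$. If $B$ is diagonalizable over $\mathbf C$, the condition is also necessary for such $\delta$ and $\theta$ to exist.*

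*Proof.* The space $\mathcal K_k(By+c)$ is spanned by

$$B^i(By+c)\quad(0\le i<d),\qquad B^j\varphi(B)y\quad(1\le j\le k-d). \tag{2.11}$$

Suppose no such $\delta,\theta$ exist. Then there are nonzero $y_l\to0$ with $\|\Pi_k(y_l)y_l\|/\|y_l\|\to0$. We may assume that $y_l/\|y_l\|$ tends to a unit vector $u$. For every bounded sequence $v_l\in\mathcal K_k(By_l+c)$ we have $(y_l,v_l)/\|y_l\|\to0$. Choosing $v_l=B^i(By_l+c)$ and $v_l=B^j\varphi(B)y_l/\|y_l\|$ shows that $u$ solves (2.10).

Now let $B$ be diagonalizable, and let $u\ne0$ solve (2.10). Take $y=\tau u$ with $\tau\neq0$. The second group in (2.11) spans a subspace $U\subset\mathcal R(\varphi(B))$ that is independent of $\tau$. As $\tau\to0$, the first group tends to a basis of $S\subset\mathcal N(\varphi(B))$. Since $\varphi(B)$ is diagonalizable, $S\cap U=\{0\}$. Hence $\Pi_k(\tau u)$ tends to the orthogonal projector onto $S\oplus U$, which annihilates $u$. Thus $\|F_k(\tau u)\|/\|\tau u\|\to1$. $\square$

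**Remark 1** The bound $k\le d$ in Theorem 2.11 is sharp for every $1\le d<\rho$. Take $B=\operatorname{diag}(1,\dots,\rho)$ and $c=e_1+\dots+e_d$. Then $\varphi(t)=\prod_{i\le d}(t-i)$, and $B\varphi(B)$ is positive definite on $S^\perp$. So GMRES($d$) converges for almost no $x_0$, whereas GMRES($d+1$) converges on an open set.

**Remark 2** For $c=0$, (2.10) is the usual stagnation system [15]. The map $F_k$ is then homogeneous, so the estimate is global. A definite $M(B)$ excludes nonzero solutions, which recovers [7, Theorems 2.12 and 2.14].

## 3 Convergence analysis of GCR on singular systems

### 3.1 GCR

Starting from $p_0=r_0$, GCR computes

$$\alpha_i=\frac{(r_i,Ap_i)}{(Ap_i,Ap_i)},\qquad x_{i+1}=x_i+\alpha_ip_i,\qquad r_{i+1}=r_i-\alpha_iAp_i.$$

It then takes $p_{i+1}\in r_{i+1}+\langle p_0,\dots,p_i\rangle$ such that $Ap_{i+1}$ is orthogonal to $Ap_0,\dots,Ap_i$. It breaks down if $Ap_i=0$. We say that GCR *succeeds* if it reaches a least squares solution without an earlier breakdown. As in [7], GCR($k$) restarts after $k+1$ steps.

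By [7, Theorem 3.5], GCR($k$) converges without breakdown for all $b$ and $x_0$ exactly when $A_{12}=0$ and $M(A_{11})$ is definite. To weaken these conditions, we recall the standard relation with GMRES.

**Lemma 3.1** *Every completed step of GCR gives the GMRES residual. Without restarts, GCR succeeds if and only if GMRES succeeds with a strictly decreasing residual norm at each step.*

*Proof.* Suppose the norm has decreased strictly in the first $i$ steps. Assume inductively that $p_l$ is a polynomial in $A$ of exact degree $l$ applied to $r_0$, for $l\le i$. Then $Ap_0,\dots,Ap_i$ are orthogonal and span $A\mathcal K_{i+1}(A,r_0)$. So step $i+1$, if defined, gives the GMRES residual.

If GMRES makes progress at this step, then $Ap_i\ne0$ and $\alpha_i\ne0$. Hence $p_{i+1}$ has exact degree $i+1$, and the induction continues. Otherwise, either $Ap_i=0$ or $r_{i+1}=r_i\in\langle p_0,\dots,p_i\rangle$. In the latter case $Ap_{i+1}=0$. $\square$

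For an operator $T$ on a real Euclidean space, define

$$\Delta_j(v):=\det\bigl[(T^{i-1}v,T^lv)\bigr]_{i,l=1}^j.$$

If GMRES for $T$ has $r_j=r_{j-1}\ne0$, then $r_{j-1}$ is a nonzero vector in $\mathcal K_j(T,r_0)$ that is orthogonal to $T\mathcal K_j(T,r_0)$. Hence $\Delta_j(r_0)=0$.

The following auxiliary lemma is in the spirit of the results on generic breakdown in [9]. We give a proof because we need it for singular $T$.

**Lemma 3.2** *Let the minimal polynomial $\chi$ of $T$ have degree $m$, and let $1\le j<m$. If $\Delta_j$ vanishes identically, then $T$ is skew-symmetric.*

*Proof.* The case $j=1$ is immediate, so let $j\ge2$. The vectors $v$ with $\dim\mathcal K(T,v)=m$ are dense. Restricting $T$ to their Krylov subspaces, we may assume that $T$ is nonderogatory of order $m$. For each real monic divisor $g$ of $\chi$, the subspace $V_g=\mathcal N(g(T))$ is then cyclic, with minimal polynomial $g$. We make two observations.

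(a) *If $\deg g=j$, then $g(0)=0$.* Indeed, for a cyclic vector $v$ of $V_g$, the number $\Delta_j(v)$ is a positive multiple of $\det(T|_{V_g})$.

(b) *If $\deg g=j+1$, then $H=T|_{V_g}$ is nonsingular and skew-symmetric.* Let $w\in V_g$ be a unit cyclic vector of $H^T$. Such vectors are dense in the unit sphere. Choose $0\ne v\in V_g$ orthogonal to $\mathcal K_j(H^T,w)$. Then $(w,H^iv)=0$ for $i<j$ and $(w,H^jv)\ne0$. So the matrix $[(w,H^{i+l}v)]_{i,l=0}^j$ is nonsingular. It follows that $v$ is cyclic and that $\mathcal K_j(H,v)=w^\perp$ in $V_g$.

Consequently $\Delta_j(v)$ is a positive multiple of the determinant of the compression of $H$ to $w^\perp$, which is $(w,\operatorname{adj}(H)w)$. Thus $\operatorname{adj}(H)$ is skew-symmetric. If the nonderogatory matrix $H$ were singular, its adjugate would have rank one, which is impossible for a skew-symmetric matrix. So $H^{-1}$ exists and is skew-symmetric, proving (b).

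Suppose $j$ is even. If $\chi$ has no real root, it has a divisor of degree $j$ that contradicts (a). If it has a real root, it has a divisor of odd degree $j+1$, which contradicts (b). Hence $j$ is odd and $j+1\ge4$.

Factor $\chi$ into real quadratics and at most one linear factor. Any two of the quadratics occur in a product of $(j+1)/2$ of them. By (b), they are distinct polynomials of the form $t^2+\omega^2$ with $\omega>0$, and $T$ is skew-symmetric on the sum of the two corresponding planes. By bilinearity, $T$ is skew-symmetric on the sum $V'$ of all these planes. This finishes the proof if $m$ is even.

If $m$ is odd, apply (a) to the linear factor times $(j-1)/2$ quadratics. It shows that the linear factor is $t$. Let $u\ne0$ satisfy $Tu=0$. It remains to prove $u\perp V'$.

Let $g$ be a product of $(j+1)/2$ of the quadratics. Take $H,w,v$ as in (b), and put $x=H^{-1}v$. The determinants $\Delta_j(x+u)$ and $\Delta_j(x)$ both vanish, and they differ only in the first row. Subtracting them, we find a nonzero vector in $\mathcal K_j(H,v)=w^\perp$ that is orthogonal to $u,v,Hv,\dots,H^{j-2}v$.

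The vectors of $w^\perp$ orthogonal to $v,\dots,H^{j-2}v$ form a line. By skew-symmetry, this line is spanned by $Hw$. Hence $(u,Hw)=0$ for a dense set of $w$, so $u\perp V_g$. These subspaces $V_g$ span $V'$. $\square$

### 3.2 Convergence theorems

**Theorem 3.3** *Consider GCR without restarts.*

1. *Fix $b$. If $G_0\subset S\subset W_1$, and $c$ and $M(A_{11})$ are not both zero, then GCR succeeds for almost all $x_0$. Otherwise it succeeds for almost no $x_0$.*
2. *Fix $x_0$. If (2.7) holds and $A^T\ne-A$, then GCR succeeds for almost all $b$. Otherwise it succeeds for almost no $b$.*

*Proof.* (1) By Lemma 3.1 and Theorem 2.8, the inclusions are necessary. Let $T$ be the restriction of $A$ to the invariant subspace $V=\langle r_*\rangle+\mathcal R(A)$. For $v=Q_1y+\tau r_*$,
$$(v,Tv)=(y,By+\tau c).$$
So $T$ is skew-symmetric exactly when $c=0$ and $M(B)=0$. In that case the first step never makes progress, and GCR succeeds only if $y=0$.

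Now assume the conditions of part 1, and let $m$ be the degree of the minimal polynomial of $T$. By Lemma 3.2, $\Delta_1,\dots,\Delta_{m-1}$ are nonzero homogeneous polynomials on $V$. The multiples of the vectors in $b+\mathcal R(A)$ are dense in $V$. Hence none of these polynomials vanishes at $r_0=b-Ax_0$, for almost all $x_0$.

For almost all $x_0$, GMRES also reaches a least squares solution, first at some step $\ell\le m$. The residual norm decreases strictly at each step $j<\ell$ because $\Delta_j(r_0)\ne0$, and at step $\ell$ by the choice of $\ell$. Lemma 3.1 now applies.

(2) Argue in the same way with $T=A$ and $V=\mathbf R^n$, using Theorem 2.9 in place of Theorem 2.8. $\square$

By Lemma 3.1, a completed cycle of GCR($k$) is a GMRES cycle of length $k+1$. Theorem 2.11 therefore gives the following.

**Theorem 3.4** *If $k+1\le d$ and $k+1<\rho$, then GCR($k$) converges to a least squares solution for almost no $x_0$.*

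## 4 Examples

### 4.1 Two small examples

Let $A_{11}=\operatorname{diag}(1,1,2)$ and $n=4$. Then $\psi_2(t)=t-1$ and $W_1=\langle e_3\rangle$. GMRES succeeds for almost all $b$ if $A_{12}=e_3$, and for almost no $b$ if $A_{12}=e_1$. The two matrices $A$ are similar, so the Jordan form of $A$ does not decide the matter. In the first case $\dim A\mathcal K(A,r_0)\le2<\rho$, so success occurs without filling $\mathcal R(A)$.

Next, let $A$ be a single nilpotent Jordan block of order $n\ge2$. Then $G_0=\mathbf R^{n-1}$, and $S=G_0$ for every inconsistent $b$. So GMRES succeeds for every inconsistent $b$ and every $x_0$. For consistent $b$, it fails for almost all $x_0$.

### 4.2 Neumann boundary condition

Take the discretization of $u''+\beta u'=f$ from [7, Section 4.2], with mesh width $h$. Up to the factor $h^{-2}$, its matrix is

$$A=\begin{bmatrix}-1&1&&&\\ \alpha_-&-2&\alpha_+&&\\ &\ddots&\ddots&\ddots&\\ &&\alpha_-&-2&\alpha_+\\ &&&1&-1\end{bmatrix},\qquad\alpha_\pm=1\pm\frac{\beta h}2.$$

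Assume $0<|\beta|h<2$ and $n\ge5$, and put $q=\alpha_+/\alpha_-$. As shown in [7], $\mathcal N(A)=\langle(1,\dots,1)^T\rangle$ and $\mathcal R(A)^\perp=\langle w\rangle$, where

$$w_1=1,\qquad w_i=q^{i-2}/\alpha_-\quad(2\le i\le n-1),\qquad w_n=q^{n-2}.$$

Thus $A$ is not range-symmetric, and the results of [7] give convergence only in the consistent case.

**Theorem 4.1** *For this matrix and every inconsistent $b$, the following hold for almost all $x_0$. GMRES and GCR without restarts succeed. Restarted GMRES with cycle lengths at most $(n-3)/2$ does not converge to a least squares solution.*

*Proof.* The matrix is tridiagonal with nonzero off-diagonal entries, hence nonderogatory. Also $c\ne0$, because $Aw\ne0$. The first assertion follows from Remark 2 after Theorem 2.9 and from Theorem 3.3.

Put $\mu=\alpha_-/q-2+\alpha_+q$ and $z=(A-\mu I)w$. Then
$$z_i=0\quad(3\le i\le n-2),\qquad z_2=\alpha_-(1-1/\alpha_+)\ne0.$$
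Let $\sigma=\lfloor(n-5)/2\rfloor$. By induction on $l\le\sigma$, the vector $A^lz$ has a nonzero entry in position $2+l$ and zeros in positions $3+l,\dots,n-2-l$.

Since $w$ has no zero entries, the entries of $z,Az,\dots,A^\sigma z,w$ in positions $2,\dots,3+\sigma$ form a nonsingular triangular matrix. Hence $\dim\mathcal K(A,w)\ge\sigma+2$. As $r_*$ is a nonzero multiple of $w$, we get
$$d\ge\sigma+1=\lfloor(n-3)/2\rfloor.$$
Theorem 2.11 gives the second assertion. $\square$

### 4.3 Neumann boundary condition on a square

With $A$ as in Section 4.2, consider the two-dimensional analogue $\mathcal A=A\otimes I+I\otimes A$.

**Theorem 4.2** *For $\mathcal A$ and every inconsistent $b$, GMRES fails for almost all $x_0$.*

*Proof.* The matrix $A$ is diagonally similar to an unreduced symmetric tridiagonal matrix. By this and Gerschgorin's theorem, it has simple eigenvalues $0=\lambda_0>\lambda_1>\dots>\lambda_{n-1}$, with eigenvectors $u_i$. Thus $\mathcal A$ is diagonalizable, its eigenvalue $0$ is simple, and $\mathcal R(\mathcal A)^\perp=\langle w\otimes w\rangle$.

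Write $w=\sum_ia_iu_i$. We have $a_0\ne0$ because $w\notin\mathcal R(A)$, and $a_i\ne0$ for some $i\ge1$ because $Aw\ne0$. The coefficient of $u_i\otimes u_0$ in $\mathcal A(w\otimes w)$ is $\lambda_ia_ia_0\ne0$. But $\lambda_i$ is a multiple eigenvalue of $\mathcal A$, since $u_0\otimes u_i$ is a second eigenvector for it. Hence $c\notin W_1$, and part 3 of Theorem 2.8 applies. $\square$

## 5 Concluding remark

We have compared the subspace $S$ generated by the least squares residual with two subspaces, $G_0$ and $W_1$, determined by $A_{11}$. This comparison decides, for every singular system, whether GMRES succeeds for all, almost all or almost no initial vectors. The dimension $d$ of $S$ also limits restarting: cycles of length at most $d$ and less than $\operatorname{rank}A$ almost never give convergence. For cycles longer than $d$ our positive result is local when $c\ne0$, and we have not characterized convergence from almost all $x_0$ in that range. The effect of rounding errors also remains to be studied.
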